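# Incidence Networks for Convex Polytopes: Complete Flags or Logarithmic Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex $d$-polytope can be given to a neural network as an inhomogeneous tensor with $d$ axes, whose non-zero entries are its flags, or as a homogeneous face-face incidence matrix. We determine what each representation needs in order to distinguish all non-isomorphic convex $d$-polytopes, for $d\ge3$, unsigned incidences, and unrestricted depth and width. The sparse inhomogeneous network succeeds with all $d$ axes and fails with $d-1$. The homogeneous network needs tensor order $(1+o(1))\log_2 d$, and this order suffices. In particular, no fixed level of the Weisfeiler–Leman hierarchy distinguishes all face lattices, even of simplicial polytopes. More generally, for networks on $k$-tuples of chains of at most $t$ faces, the threshold is $k=\log_{t+1}d+O(1+\log_{t+1}\log_2 d)$. Finally, among all permutation-equivariant feed-forward networks on the incidence matrix of $N$ faces, the worst-case number of units required per channel is $N^{(1+o(1))\log_2\log_2N}$, where the lower bound holds for infinitely many $N$.

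## 1 Introduction

One geometric object can be stored in tensors of very different shapes. For a convex $d$-polytope, Albooyeh et al. (2019) propose an inhomogeneous tensor (I-TENSOR) with one axis for vertices, one for edges, and so on up to facets. Its non-zero entries are the *flags*, or maximal chains of faces. The corresponding I-LAYER pools and broadcasts along subsets of the axes. A homogeneous alternative treats the faces as nodes of a graph and applies the order-$k$ layers (H-LAYERS) of Maron et al. (2018) to the face-face incidence matrix.

Albooyeh et al. ask whether homogeneous or inhomogeneous models are more expressive. They answer this for linear layers on complete simplicial complexes, with homogeneous tensors indexed by vertices. For deep nonlinear networks on polytopes, the basic question is what a model needs in order to be **complete in dimension $d$**. This means that any two non-isomorphic attributed convex $d$-polytopes receive different outputs from some network of the model.

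Cost is part of the question. A simplex has $2^{d+1}$ faces but $(d+1)!$ flags, so the I-TENSOR can be superpolynomially larger than the face lattice. One would like to drop some axes, or to use a homogeneous network of fixed order. There is reason to expect this to work. A fixed order suffices for planar graphs and for graphs embedded in surfaces. Moreover, the graphs of Cai et al. (1992), which defeat every fixed order, rely on automorphisms that change one region and fix the rest. An automorphism of a polytope that fixes a single flag is the identity.

We show that both savings are nevertheless impossible, and we prove matching or nearly matching positive results; see Table 1.

**Table 1:** Thresholds for completeness on convex polytopes. Here $c_0$ is an absolute constant and $\epsilon>0$ is fixed.

| MODEL | FEATURES ON | COMPLETE IF | INCOMPLETE IF |
|---|---|---|---|
| Inhom. | chains of $\le t$ faces | $t=d$ | $t\le d-1$ |
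| Hom. | $k$-tuples of faces | $k\ge\log_2(d+1)+2$ | $k\le\log_2d-\log_2\log_2d-O(1)$ |
| Mixed | $k$-tuples of chains of $\le t$ faces | $(t+1)^{k-2}\ge d+1$ | $c_0k(t+1)^{k-1}\le d$ |
| Any $S_N$-equivariant | orbits of size $\le R$ | $R=N^{\log_2\log_2N+O(1)}$ | $R\le N^{(1-\epsilon)\log_2\log_2N}$, for infinitely many $N$ |

Two ideas give the bounds. First, one face can bisect *all* the gaps of a chain at once, so logarithmically many faces generate a flag. Second, a bit can be stored in the *sign* of a permutation of the vertices of a simplex. A few subsets of those vertices cannot reveal the bit, and it can be tested in small, separate regions of the boundary of a polytope.

## 2 Related Works

The I-LAYER is the exchangeable layer of Hartford et al. (2018), restricted to an incidence pattern. Homogeneous networks of order $k$ have the separating power of the $(k-1)$-dimensional folklore Weisfeiler–Leman (WL) test (Maron et al., 2019a; Geerts, 2020). Message passing between faces was developed by Bodnar et al. (2021), and Eitan et al. (2025) limit its power using common covering spaces. Our counterexamples are spheres, so they have no nontrivial connected covers.

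The closest completeness results concern surfaces. The WL dimension is at most three for planar graphs (Kiefer et al., 2019), and is bounded for graphs with a given embedding (Grohe & Verbitsky, 2006). De Santis et al. (2027) determine it exactly in the latter setting. In arbitrary dimension, Kaibel & Schwartz (2003) test isomorphism of polytopes by trying all images of one flag, and note that this is not polynomial in the number of faces. We are not aware of an earlier logarithmic upper bound, or an unbounded lower bound, for WL on face lattices.

Several of our tools are classical. Theorem 3.1(a) adapts the covering argument behind Delaney–Dress symbols (Dress, 1987). The parity constraints and the strategy of moving a defect come from Cai et al. (1992). Maron et al. (2019b) also exploit the fact that low-order tensors cannot see the sign of a permutation. Billera & Ehrenborg (2000) compare the flags of a polytope with those of a face and its quotient, in the spirit of our Lemma 2. The support argument in Theorem 4.2 follows work on symmetric circuits (Anderson & Dawar, 2017; Dawar & Wilsenach, 2020).

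## 3 Inhomogeneous Networks for Polytopes

Let $P$ be a convex $d$-polytope, with $d\ge3$ throughout. Its faces form a graded lattice with least element $\hat0=\emptyset$ and greatest element $\hat1=P$. The other faces are *proper*, and each may carry a vector of attributes. An *isomorphism* is an attribute-preserving isomorphism of face lattices.

A *chain* is a possibly empty set of nested proper faces, and its *type* is the set of their dimensions. A *flag* is a chain of $d$ faces. For a subset $J$ of the type of a chain $c$, let $c_J$ be the subchain of type $J$.

We use three standard facts (Ziegler, 1995). Intervals of face lattices are face lattices. An interval of length two has exactly two middle elements (the *diamond property*), so for each flag $\Phi$ there is a unique flag $s_i\Phi$ that differs from it exactly in dimension $i$. Finally, these *flips* connect all the flags.

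### 3.1 Pool & Broadcast on Chains

An **I-network with $t$ axes** keeps a feature vector $Y(c)$ on each chain of at most $t$ faces. The input on $c$ consists of the constant $1$ and the attributes of its faces. A layer updates a chain of type $S$ by

$$
Y'(c)=\varphi\Big(b_S+\sum_{|S'|\le t}\ \sum_{J\subseteq S\cap S'}A_{S,S',J}\sum_{\tilde c\text{ of type }S',\ \tilde c\supseteq c_J}Y(\tilde c)\Big),\tag{1}
$$

with learnable matrices $A_{S,S',J}$, biases $b_S$ and a pointwise activation $\varphi$. The output is read at the empty chain. This model maintains *all* the incidence tensors with at most $t$ axes at once.

The **flag network** is the special case with $t=d$ that keeps features only on flags, sums them at the end, and applies a multilayer perceptron. Its layers are the I-LAYERS of Albooyeh et al. Our positive results use ReLU activations, and our negative results hold for every activation.

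### 3.2 How many axes are needed?

**Theorem 3.1** (Exactly $d$ axes). *For every $d\ge3$:*

*(a) Flag networks are complete in dimension $d$. Given finitely many face lattices of convex $d$-polytopes, with attributes in a compact set, they uniformly approximate every continuous isomorphism-invariant function.*

*(b) There are two non-isomorphic simplicial $d$-polytopes, without attributes, on which every I-network with $d-1$ axes gives the same output.*

*proof sketch.* Pooling along one axis implements a flip, and pooling along two measures the length of a cycle of flips. Simple connectivity turns agreement of these lengths into an isomorphism. For (b), we glue two chiral caps along the boundary of a simplex, with equal or with opposite handedness. Every message between the caps passes through a chain that is fixed by a transposition. Appendices A.1–A.3 give the proof.

For $d=3$, the pair in (b) consists of two triangulated spheres with 23 vertices each.

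## 4 Higher Order Networks

### 4.1 Tensors Indexed by Faces and Chains

Let $\Omega_t(P)$ be the set of non-empty chains of at most $t$ faces. Form the matrix indexed by $\Omega_t(P)$ whose $(c,c')$ entry records the dimensions and attributes of the faces in $c$ and $c'$, and all inclusions between those faces.

For $k\ge2$, a **$(k,t)$-network** is an invariant graph network of order $k$ applied to this matrix. It stores tensors indexed by $\Omega_t(P)^k$, alternates pointwise activations with affine maps equivariant to all permutations of $\Omega_t(P)$, and has an invariant output. For $t=1$, this is the homogeneous network on faces.

We use the *bijective $k$-pebble game* on two such matrices. In each round, Spoiler picks up one of $k$ pairs of pebbles. Duplicator chooses a bijection between the index sets, and Spoiler places the pair on an index and its image. Spoiler wins if there is no bijection, or if the pebbled indices do not define an isomorphism of the induced submatrices. Duplicator wins by playing forever.

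**Fact** (Cai et al., 1992; Hella, 1996; Maron et al., 2019a; Geerts, 2020). *Some invariant graph network of order $k$ separates two matrices if and only if Spoiler wins this game.*

### 4.2 Expressiveness

**Theorem 4.1** (Order versus chain length). *There is an absolute constant $c_0$ such that, for all $d\ge3$, $k\ge2$ and $t\ge1$:*

*(a) If $(t+1)^{k-2}\ge d+1$, then $(k,t)$-networks are complete in dimension $d$.*

*(b) If $c_0k(t+1)^{k-1}\le d$, there are two non-isomorphic simplicial $d$-polytopes, without attributes, that no $(k,t)$-network separates.*

*Consequently, the least complete order $k(d,t)$ satisfies*

$$
\log_{t+1}\frac{d}{\log_2d}-O(1)\ \le\ k(d,t)\ \le\ \lceil\log_{t+1}(d+1)\rceil+2.\tag{2}
$$

*proof sketch.* One chain of $t$ faces can divide every gap of a known chain into $t+1$ parts. Thus $k-2$ pebbles determine a flag, and the other two propagate it through the polytope. For (b), we place a block of more than $(t+1)^{k-1}$ vertices on each edge of an expander. At each node, stellar subdivisions test the product of three permutation signs. Any $k-1$ chains leave two vertices of each block interchangeable, which lets Duplicator move a failed test away from the pebbles. Appendices A.2, A.4 and A.5 give the proof.

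Thus the WL dimension needed to distinguish all face lattices of $d$-polytopes is $(1+o(1))\log_2d$. For $t\ge\log_2d$, (2) determines the order up to an additive constant.

By duality, the lower bounds also hold for simple polytopes. The proof of (a) uses only a graded lattice with the diamond property and connected flags. It therefore also covers triangulations of closed connected $(d-1)$-manifolds, with $\hat1$ adjoined.

### 4.3 Can another equivariant layer be cheaper?

The flag network and the complete homogeneous network both have superpolynomial size in the worst case. To test whether this comes from the choice of layers, we allow arbitrary parameter-sharing.

A **permutation network** takes the face-face matrix of a polytope with $N$ proper faces. Each hidden layer is any finite set of units with an action of $S_N$. The layers are equivariant affine maps followed by pointwise activations, and the output is invariant. The *orbit size* of the network is the size of its largest orbit of units, that is, its largest number of units per channel.

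**Theorem 4.2** (The cost of equivariance).

*(a) Any two non-isomorphic convex $d$-polytopes with $N$ proper faces are separated by a permutation network of orbit size at most $N^{\log_2\log_2N+O(1)}$. The number of flags of each polytope obeys the same bound.*

*(b) For infinitely many $N$, there are two non-isomorphic simplicial polytopes with $N$ proper faces such that every permutation network separating them has orbit size at least $N^{(1-o(1))\log_2\log_2N}$.*

*proof sketch.* A subgroup of $S_N$ of small index contains the alternating group on all but a few points. A network with small orbits is therefore a homogeneous network of low order, and Theorem 4.1 applies. Appendix A.6 gives the proof.

The worst-case size of the sparse flag tensor thus matches the best permutation network, up to a factor $1+o(1)$ in the exponent. The theorem does not constrain general algorithms, or models that construct their units from the input.

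## Conclusion

On convex $d$-polytopes, an inhomogeneous network is complete exactly when it keeps all $d$ axes, while a homogeneous network on faces needs about $\log_2d$ of them. Mixed networks interpolate between the two, and permutation networks of polynomial size cannot be complete in all dimensions. These results concern separation and say nothing about training. We leave open the additive $\log_2\log_2d$ gap in (2) for $t=1$. Since our examples hide information in signs, we also leave open how much order can be saved by using signed boundary matrices.

## A Proofs

### A.1 Proof of Theorem 3.1(a)

The *flag graph* joins $\Phi$ to $s_i\Phi$ by an edge labelled $i$. For $i<j$, the flags that agree with $\Phi$ outside dimensions $i,j$ form a cycle with alternating labels. Let $n_{ij}(\Phi)$ be its length. Let $y(\Phi)$ list these lengths and the attributes of the faces in $\Phi$.

Suppose flags $\Phi$ of $P$ and $\Phi'$ of $P'$ satisfy $y(w\Phi)=y(w\Phi')$ for every word $w$ in the flips. We show that $P\cong P'$.

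The pairs $(w\Phi,w\Phi')$ form a connected labelled graph that covers both flag graphs. Each of its alternating cycles projects bijectively onto a cycle in each flag graph, since the two lengths agree. After filling all alternating cycles with discs, both projections are therefore still coverings.

A filled flag graph is the 2-skeleton of the simple polytope dual to the barycentric subdivision (Ewald & Shephard, 1974), so it is simply connected. Both coverings are thus bijective. We obtain an isomorphism of labelled flag graphs that preserves $y$. The $i$-dimensional faces correspond to the components left after deleting the edges labelled $i$, and two faces are incident exactly when their components meet. Hence $P\cong P'$.

Now let $P\not\cong P'$, and fix a flag $\Phi$ of $P$. By the above, there is a finite set of words for which the vector $Z(\Psi)=(y(w\Psi))_w$ differs from $Z(\Phi)$ at every flag $\Psi$ of $P'$.

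A flag network computes $Z$. Pooling the constant $1$ along axes $i,j$ gives $n_{ij}$. Pooling a channel $Y$ along axis $i$ and subtracting $Y$ gives $Y(s_i\Psi)$. Linear features pass through activations because $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. The network can therefore output

$$
\sum_\Psi\mathrm{ReLU}\big(1-\lambda\|Z(\Psi)-Z(\Phi)\|_1\big).
$$

For large $\lambda$, this is at least $1$ on $P$ and is $0$ on $P'$.

By the Stone–Weierstrass theorem, polynomials in such outputs are dense in the continuous invariant functions on the stated compact domain. Finitely many outputs can be computed in parallel, and the final perceptron approximates the polynomial. ∎

### A.2 Twisted Polytopes

Both lower bounds use the following construction. We identify the faces of a simplicial complex with their vertex sets.

**Stellar subdivision.** To subdivide a face $T$ with $|T|\ge2$, remove the faces containing $T$ and add a vertex $z$. Then add $G\cup\{z\}$ whenever $G\not\supseteq T$ and $G\cup T$ was a face. The new vertex is adjacent to exactly the vertices of $T$ and of its link. No edge is lost except possibly $T$. For $b\in T$, the link of $b$ is subdivided at $T\setminus\{b\}$; if that set is a single vertex, the vertex is replaced by $z$.

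This operation takes the boundary of a simplicial polytope to the boundary of a simplicial polytope (Ewald & Shephard, 1974). With the origin in the interior, place $z$ at $1+\epsilon$ times the barycentre of $T$, for small $\epsilon>0$. If no two members of a family of faces lie in a common face, they can be subdivided independently. We call this a *round*.

**The starting polytope.** We use a graph $\Gamma$ and a *frame* polytope with pairwise non-adjacent boundary vertices $b_v$, one for each node $v$ of $\Gamma$. Each edge $e$ of $\Gamma$ receives its own *block* $V_e$ of $m\ge3$ vertices, with a reference ordering. There are two cases.

- **Case I.** The graph $\Gamma$ is a single edge, and the frame is a segment with endpoints $b_1,b_2$.
- **Case II.** The graph $\Gamma$ is simple, connected and cubic, with $r\ge6$ nodes. The frame is a $2r$-gon in which the $b_v$ alternate with *spacers*. There is one extra block $V_0$ of size at least three.

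Let $\partial V$ be the complex of proper subsets of $V$. Start with the join of the boundary of the frame and of $\partial V$ over all blocks $V$. This is the boundary of the direct sum of the frame and one simplex per block. The dimension of that polytope is

$$
d=m\quad\text{(Case I)},\qquad d=1+\tfrac{3r}{2}(m-1)+|V_0|\quad\text{(Case II)}.\tag{3}
$$

**Step 1.** Process the edges $e$ in a fixed order. For $j=m-1,\dots,1$, subdivide all faces $\{b_v\}\cup U$ with $v\in e$, $U\subset V_e$ and $|U|=j$. Call the new vertices $[v,U]$.

In the link of $b_v$, this is the usual construction of the barycentric subdivision of the join factor $\partial V_e$. Subdivisions at other nodes leave the star of $b_v$ unchanged. In particular, each value of $j$ gives a round.

**Step 2.** For a node $v$ and orderings $\pi=(\pi_e)_{e\ni v}$ of its blocks, put

$$
T_{v,\pi}=\{b_v\}\cup\{[v,U]:U\text{ is a proper non-empty initial segment of some }\pi_e\}.
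$$

These sets are faces. No two lie in a common face, because each uses a maximal face of every subdivided factor of the link of $b_v$. Given a sign $\tau_v\in\{\pm1\}$ for each node, subdivide $T_{v,\pi}$ whenever $\prod_{e\ni v}\operatorname{sgn}\pi_e=\tau_v$. Call the new vertex $z_{v,\pi}$ a *marker*.

The result $K_\tau$ is the boundary of a simplicial $d$-polytope. Its *gadget* $W_v$ consists of $b_v$, the vertices $[v,U]$ and the markers $z_{v,\pi}$. The following properties come from the description of a subdivision and of the link of $b_v$.

- **(P1)** No face meets two gadgets, and hence no chain does. The faces that miss $W_v$ do not depend on $\tau_v$.
- **(P2)** Each $\sigma\in\Sigma:=\prod_e\mathrm{Sym}(V_e)$ induces an isomorphism $K_\tau\to K_{\sigma\tau}$ that preserves the gadgets, where $(\sigma\tau)_v=\tau_v\prod_{e\ni v}\operatorname{sgn}\sigma_e$. A permutation of $V_e$ moves no vertex outside $V_e$ and the gadgets at the ends of $e$.
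- **(P3)** Block vertices are adjacent to one another and to all spacers. Each vertex of $W_v$ is adjacent to all of $V_0$ and of each $V_e$ with $v\notin e$. Its neighbours among the spacers are the two next to $b_v$.
- **(P4)** Let $v\in e$. For $U\subset V_e$, the neighbours of $[v,U]$ in $V_e$ are exactly $U$. Every other vertex of $W_v$ is adjacent to all or none of $V_e$, and $b_v$ and the markers are adjacent to none. Within $W_v$, the vertex $b_v$ is adjacent to all others, and the neighbours of $z_{v,\pi}$ are exactly $T_{v,\pi}$.

For (P4), note that all larger subsets of $V_e$ have been subdivided when $[v,U]$ is created. At that moment, every other factor of the link of $b_v$ is either untouched or fully subdivided.

**Lemma 1.** *If $K_\tau\cong K_{\tau'}$, then $\prod_v\tau_v=\prod_v\tau'_v$.*

*Proof.* We first recover the block vertices and the gadgets from the graph of the complex.

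In Case I, markers have degree $d$. Every other gadget vertex has degree at least $d$ before Step 2 and then gains a marker as a neighbour. Indeed, since $m\ge3$, each $U$ is an initial segment of orderings of both signs. Block vertices have degree at least $(m-1)+2>d$. So the markers are the vertices of degree $d$, and the block vertices are the non-markers with no adjacent marker. Deleting the block vertices leaves the gadgets as components.

In Case II, all gadgets have the same size $M$. A block vertex has at most $2M$ non-neighbours, and every other vertex has at least $(r-2)M>2M$. After deleting the block vertices, spacers have degree $2M$ and gadget vertices have degree at most $M+1<2M$. Deleting the spacers leaves the gadgets as components.

An isomorphism $f$ therefore sends each $W_v$ to some $W_{\alpha v}$. A block vertex lies in $V_e$ exactly when the gadgets containing its non-neighbours are those at the two ends of $e$. Hence $\alpha$ is an automorphism of $\Gamma$, and $f$ restricts to bijections $f_e:V_e\to V_{\alpha e}$.

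By (P4), $f$ sends $[v,U]$ to $[\alpha v,fU]$, then $b_v$ to $b_{\alpha v}$, and finally $z_{v,\pi}$ to $z_{\alpha v,f\pi}$. Taking signs relative to the reference orderings gives

$$
\tau'_{\alpha v}=\tau_v\prod_{e\ni v}\operatorname{sgn}f_e .
$$

In the product over all $v$, each edge occurs twice. ∎

From now on, $\tau$ is identically $+1$, and $\tau'$ equals $-1$ at exactly one node. By Lemma 1, $K_\tau\not\cong K_{\tau'}$.

### A.3 Proof of Theorem 3.1(b)

Use Case I with $m=d$ and $\tau'=(+1,-1)$, and let $V$ be the block. By (P1) and (P2), an even permutation of $V$ maps the chains of $K_\tau$ that miss $W_2$ bijectively to those of $K_{\tau'}$. An odd permutation does the same for the chains that miss $W_1$.

Call chains $c$ of $K_\tau$ and $c'$ of $K_{\tau'}$ *matched* if $c'=\sigma c$ for a permutation $\sigma$ that is even if $c$ meets $W_1$, and odd if $c$ meets $W_2$. We show by induction on the layers that matched chains have equal features. This holds at the input. For the inductive step, we compare the innermost sums in (1) at $c$ and $c'$, for fixed $S'$ and $J$.

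- If $J=S'$, the sums are $Y(c_J)$ and $Y(c'_J)$, and these subchains are matched.
- If $c_J$ meets a gadget, every chain containing it misses the other gadget. Then $\sigma$ pairs the terms of the two sums into matched pairs.
- Otherwise, $|J|\le|S'|-1\le d-2$, and $c_J$ consists of subsets of $V$. These nested subsets divide the $d$ vertices of $V$ into at most $d-1$ classes, so some transposition $\rho$ fixes $c_J$. Both $\sigma$ and $\sigma\rho$ send $c_J$ to $c'_J$. Apply the odd one to the terms that meet $W_2$, and the even one to the rest. This again pairs all terms into matched pairs.

The sums agree in every case. The empty chains are matched, so the outputs agree. ∎

### A.4 Proof of Theorem 4.1(a)

**Lemma 2.** *Let $\hat0=A_0<\dots<A_p=F=B_0<\dots<B_q=\hat1$ be a maximal chain of a face lattice. There are faces $G_{ij}$, for $0\le i\le p$ and $0\le j\le q$, increasing in both indices, with*

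$$
G_{ij}\wedge F=A_i,\qquad G_{ij}\vee F=B_j .
$$

*Proof.* Set $G_{i0}=A_i$ and $G_{pj}=B_j$, which satisfy both identities. Proceed by increasing $j$, and for each $j$ by decreasing $i$. Given the consecutive faces $G_{ij}<G_{i+1,j}<G_{i+1,j+1}$, let $X=G_{i,j+1}$ be the other middle element of their diamond. Then $X\wedge G_{i+1,j}=G_{ij}$ and $X\vee G_{i+1,j}=G_{i+1,j+1}$.

By induction, $X\wedge F\le G_{i+1,j+1}\wedge F=A_{i+1}\le G_{i+1,j}$. Therefore

$$
X\wedge F=X\wedge G_{i+1,j}\wedge F=G_{ij}\wedge F=A_i .
$$

Similarly, $X\vee F\ge G_{ij}\vee F=B_j\ge G_{i+1,j}$. Therefore

$$
X\vee F=X\vee G_{i+1,j}\vee F=G_{i+1,j+1}\vee F=B_{j+1}.\qquad∎
$$

**Lemma 3** (Simultaneous subdivision). *Let $\hat0=F_0<\dots<F_s=\hat1$. For each $i$, let $A_i^1\le\dots\le A_i^t$ lie in $[F_{i-1},F_i]$. There are faces $C^1\le\dots\le C^t$ with*

$$
(C^a\vee F_{i-1})\wedge F_i=A_i^a\quad\text{for all }i,a.\tag{4}
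$$

*Proof.* For $s=1$, take $C^a=A_1^a$. For $s>1$, induction in $[F_1,\hat1]$ gives $B^1\le\dots\le B^t$ satisfying (4) for $i\ge2$. Extend the faces $A_1^a$, $F_1$ and $B^a$ to a maximal chain. Lemma 2 gives nested faces $C^a$ with $C^a\wedge F_1=A_1^a$ and $C^a\vee F_1=B^a$. The first identity is (4) for $i=1$. The second gives $C^a\vee F_{i-1}=B^a\vee F_{i-1}$ for $i\ge2$. ∎

**Lemma 4.** *Suppose $(t+1)^q\ge d+1$. For every flag $\Phi$, there are $q$ sequences of $t$ nested faces from which all faces of $\Phi$ are obtained by meets and joins. The expressions used do not depend on $\Phi$.*

*Proof.* Start from $\hat0<\hat1$, a gap of length $d+1$. In each current gap, choose $t$ faces of $\Phi\cup\{\hat0,\hat1\}$ as evenly spaced as possible, allowing repetitions. By Lemma 3, one new sequence produces all of them. A gap of length $g$ is replaced by gaps of length at most $\lceil g/(t+1)\rceil$. After $q$ steps, all gaps have length one. ∎

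Now suppose Duplicator wins the $k$-pebble game on $\Omega_t(P)$ and $\Omega_t(P')$. Let Spoiler pebble the $k-2$ sequences of Lemma 4, with improper and repeated faces discarded. Fix the resulting position, which is winning for Duplicator.

Call $F'$ a *partner* of a proper face $F$ if adding a pebble pair on $\{F\},\{F'\}$ leaves a winning position. Partners have equal dimensions and attributes. Duplicator's next move shows that the partner relation contains a bijection between the proper faces. Call $F$ *forced* if it has a unique partner. We also regard $\hat0$ and $\hat1$ as forced, with the obvious partners. The last pebble gives the following property.

> $(*)$ If $G'$ is a partner of $G$, and $A$ is forced with partner $A'$, then $G\le A\iff G'\le A'$ and $G\ge A\iff G'\ge A'$.

Indeed, with $G,G'$ pebbled, Duplicator's winning bijection must send $A$ to a partner, and hence to $A'$.

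The faces in the pebbled chains are forced. Let $A,B$ be forced, let $G=A\wedge B$ be proper, and let $G'$ be a partner of $G$. By $(*)$, $G'\le H':=A'\wedge B'$. The face $H'$ is a partner of some $H$, and $(*)$ gives $H\le G$. Thus $\dim H'\le\dim G'$, so $G'=H'$ and $G$ is forced. The same argument applies to joins. By Lemma 4, all faces of some flag are forced.

Next, let $A<B<C$ be consecutive forced faces, and let $G$ be the other middle element of $[A,C]$. By $(*)$, any partner of $G$ is a middle element of $[A',C']$ different from the middle element $B'$. So $G$ is forced. Since flips connect all flags, every face is forced.

The partner relation is therefore a bijection, and $(*)$ makes it an isomorphism. The Fact in Section 4.1 completes the proof. ∎

### A.5 Proof of Theorem 4.1(b)

**Parameters.** There is a constant $h>0$ such that, for every even $r\ge6$, some simple cubic graph on $r$ nodes has at least $h|X|$ edges leaving each node set $X$ with $|X|\le r/2$ (Bollobás, 1988). Let $\Gamma$ be such a graph, for the least even $r\ge6$ exceeding $(1+3/h)k$.

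Deleting a set $S$ of at most $k$ nodes leaves a component with more than $r/2$ nodes, which we call the *large component*. Otherwise, summing over the components would give $3|S|\ge h(r-|S|)$, contrary to the choice of $r$.

Use Case II with $m=(t+1)^{k-1}+1$. Since $r=O(k)$, formula (3) shows that a suitable size of $V_0$ gives any dimension $d\ge c_0k(t+1)^{k-1}$, for an absolute constant $c_0$.

**Duplicator's invariant.** Let $S$ be the set of nodes whose gadgets meet a pebbled chain of $K_\tau$. By (P1), each pebble contributes at most one node. Call a position *good* if there are $\sigma\in\Sigma$ and a node $w$ in the large component of $\Gamma-S$ such that:

1. $\sigma\tau$ and $\tau'$ differ exactly at $w$;
2. $\sigma$ sends each pebbled chain of $K_\tau$ to the corresponding pebbled chain of $K_{\tau'}$.

The empty position is good. Spoiler does not win in a good position, because $\sigma$ preserves dimensions and inclusions. Picking up a pebble keeps a position good, since the large component can only grow.

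**Duplicator's move.** At most $k-1$ chains are now pebbled. Each divides a block $V_e$ into at most $t+1$ classes. Since $m>(t+1)^{k-1}$, two vertices of $V_e$ lie in exactly the same pebbled faces. Let $\rho_e$ transpose them. If neither end of $e$ is in $S$, then (P2) shows that $\rho_e$ fixes every pebbled face.

For each node $v$, choose $w_v$ in the large component of $\Gamma-(S\cup\{v\})$. This component lies inside the large component of $\Gamma-S$, so there is a path from $w$ to $w_v$ avoiding $S$. Put

$$
\sigma_v=\sigma\prod_{e\text{ on this path}}\rho_e .
$$

Then $\sigma_v$ agrees with $\sigma$ on the pebbled chains, and $\sigma_v\tau$ differs from $\tau'$ exactly at $w_v\ne v$. By (P1) and (P2), $\sigma_v$ maps the chains of $K_\tau$ that meet $W_v$ bijectively to the chains of $K_{\tau'}$ that meet $W_v$.

Duplicator uses $\sigma_v$ on the chains that meet $W_v$, and $\sigma$ on the chains that meet no gadget. This is a bijection. Wherever Spoiler places the pebble, the new position is good, as witnessed by $(\sigma_v,w_v)$ or by $(\sigma,w)$. Duplicator therefore wins, which proves (b).

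For (2), part (a) gives the upper bound, so $k=k(d,t)$ is $O(\log d)$. Part (b) gives $(t+1)^{k-1}>d/(c_0k)$, and taking logarithms gives the lower bound. ∎

### A.6 Proof of Theorem 4.2

**(a)** Every $d$-polytope has $N+2\ge2^{d+1}$. Hence $q=\lceil\log_2(d+1)\rceil\le\log_2\log_2N+O(1)$. By Theorem 4.1(a), a $(q+2,1)$-network suffices, and its orbits have at most $N^{q+2}$ units. By Lemma 4 with $t=1$, every flag is determined by $q$ faces, so there are at most $(N+2)^q$ flags.

**(b)** We use the following consequence of Dixon & Mortimer (1996, Theorem 5.2B). If $N>8$ and $1\le s\le N/4$, every subgroup of $S_N$ of index less than $\binom Ns$ contains the alternating group on the complement of some set of fewer than $s$ points.

**Lemma 5.** *Let $k\ge2$ and $N\ge4(k+1)$. A permutation network of orbit size less than $\binom N{k+1}$ computes the same function as some $(k,1)$-network.*

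*Proof.* In each orbit $O$ of units, choose a unit $o$. Choose a tuple $a$ of $k$ distinct indices such that every even permutation fixing $a$ also fixes $o$. For an input unit, let $a$ include its row and column indices. For the other units, use the quoted theorem.

By induction on the layers, we construct a channel $H_O$ of an order-$k$ network such that the unit $go$ has value $H_O(ga)$ for every $g\in S_N$. For the input, this is a broadcast.

Consider an orbit $O'$ in the preceding layer, with chosen unit $o'$ and tuple $a'$. Let $A$ be the weight matrix. By equivariance and induction, the contribution of $O'$ to the unit $go$ is

$$
\sum_b\omega(b)H_{O'}(gb),\qquad \omega(b)=\frac1{|\mathrm{Stab}(o')|}\sum_{g':\,g'a'=b}A(o,g'o'),
$$

where $b$ ranges over $k$-tuples of indices.

The function $\omega$ is invariant under $\mathrm{Stab}(o)$, and hence under all even permutations fixing $a$. Since $N\ge2k+2$, for every $b$ there is a transposition fixing both $a$ and $b$. Thus $\omega$ is invariant under all permutations fixing $a$, so $\omega(b)$ depends only on the equalities among the entries of $a$ and $b$. The contribution is therefore an equivariant linear map of order-$k$ tensors, evaluated at $ga$.

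Adding the contributions and the bias, and applying the activation, defines $H_O$. The output unit is fixed by $S_N$, so its value is the average of its channel over tuples of distinct indices. ∎

Take the pair from Appendix A.5 with $t=1$ and $d=\lceil c_0k2^{k-1}\rceil$. Since Duplicator wins, the two polytopes have the same number $N$ of proper faces.

The starting polytope has $O(d)$ vertices, and hence $2^{O(d)}$ facets. The construction has at most $d$ rounds, and each multiplies the number of facets by at most $d$. Every facet has $2^d$ faces. Therefore $2^d\le N\le2^{O(d\log d)}$, which gives $k=(1+o(1))\log_2\log_2N$ as $k\to\infty$.

No $(k,1)$-network separates the pair. By Lemma 5, for large $k$, every permutation network that separates it has orbit size at least

$$
\binom N{k+1}\ \ge\ \Big(\frac N{k+1}\Big)^{k+1}=N^{(1-o(1))\log_2\log_2N}.\qquad∎
$$
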